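# Choosing the best kernel parameter for a linear complementarity problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel function of Benhadid and Merahi mixes a logarithmic barrier and a power barrier with a weight $\beta$. We ask how well $\beta$ can be chosen for a given monotone linear complementarity problem of order $n$, with a given starting point and accuracy. We consider the large-update algorithm with barrier degree $q=\frac12\log n$, update parameter $\theta=5/6$, threshold $\tau=n/5$ and a backtracking step size. For every $\eta>0$, we prove that it is NP-hard to approximate the smallest number of inner iterations over $\beta$ within a factor $n^{1/2-\eta}$, even for triangular matrices. The exponent is optimal, because $\beta=0$ is always within a factor $O(\sqrt n\log n)$ of the best choice, up to one additive iteration. For the same $\theta$ and $\tau$, we prove the same hardness for the choice of step sizes along the classical Newton direction.

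*2020 Mathematics Subject Classification.* 90C33, 90C51, 68Q17.

*Keywords.* Linear complementarity, Kernel function, Interior point methods, Parameter tuning, NP-hardness.

## 1. Introduction

Monotone linear complementarity problems (LCP) can be solved in polynomial time by interior point methods (IPMs) [9]. Many of these methods are built on a kernel function with free parameters, which the user has to choose.

In 2001, Peng et al. [13] introduced a kernel with a power barrier, which leads to the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$. In 2004, Bai et al. [1] gave a common analysis for a large class of kernels. In 2018, Bouafia et al. [3] averaged the logarithmic and power barriers.

In 2024, Benhadid and Merahi [2] replaced this average by a convex combination with weight $\beta$. They plotted the number of inner iterations against $\beta$ for two triangular problems and recommended values near $0$. In their experiments the step size is an explicit function of $\beta$ which vanishes as $\beta\to1$, so the plots mix the effects of the direction and the step size. This raises a question: *if the step size is found by a line search, can one determine the best $\beta$ for a given problem?*

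The aim of this paper is to answer this question for a backtracking rule, with $q=\frac12\log n$, $\theta=5/6$ and $\tau=n/5$. The starting point and the accuracy are part of the input. We prove three results.

- It is NP-hard to distinguish triangular problems on which some $\beta$ needs at most $n^\eta$ inner iterations from those on which every $\beta$ needs more than $n^{1/2-\eta}$ (Theorem 6.1). In the second case, no change of step sizes or parameters during the run helps.
- The same gap holds for the choice of step sizes along the classical Newton direction (Theorem 6.2).
- The choice $\beta=0$ is within a factor $O(\sqrt n\log n)$ of the best one, up to one additive iteration (Proposition 6.3).

Thus, unless P = NP, no efficient estimate of the optimal count has a better exponent than the one obtained from the recommendation of [2]. The hard problems themselves are trivial: they are solved by substitution.

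We know of no earlier hardness result for minimizing the iteration count of an IPM over its parameters. The closest results concern other algorithms. De Loera et al. [6] proved that finding a shortest monotone simplex path is NP-hard. Sharma [14] proved hardness of tuning a single parameter in the Lasso and in linkage clustering. For LCP, Ma et al. [10] proved hardness of approximating the handicap of a triangular matrix.

Several ideas in our proof have precedents. Chaos in affine scaling methods was studied by Castillo and Barnes [5] and Bruin et al. [4], and the use of symbolic dynamics to encode computation goes back at least to Moore [11]. Lower bounds for long-step IPMs were given by Todd and Ye [15], and repeated constraints were used by Deza et al. [7]. Our Lemma 3.3 resembles the chain argument for first-order methods [12], where each iteration reaches only one new coordinate.

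The paper is organized as follows. Section 2 describes the algorithm. Section 3 introduces a class of triangular problems in which violating a prescribed linear inequality costs many iterations. Section 4 encodes a Boolean formula in such a problem. Section 5 shows that the step sizes can write a truth assignment into the iterates, and that $\beta$ can dictate the step sizes. Section 6 contains the complexity results, and Section 7 concludes.

Products of vectors are componentwise, and $e$ is the vector of ones. For any quantity $Z$, we write $Z^+$ for its value after a step and $DZ=Z^+-Z$. We write $f\gtrsim g$ if $f\ge cg$ for a constant $c>0$, and $f\asymp g$ if $f\gtrsim g\gtrsim f$. The algorithm is understood in exact arithmetic.

## 2. Preliminaries

We consider the problem
$$s=Mx+b,\qquad xs=0,\qquad x,s\ge0,$$
where $M\in\mathbb R^{n\times n}$ is positive semidefinite, not necessarily symmetric. The kernel of [2] is
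$$\psi_\beta(t)=\frac{t^2-1}{2}-\beta\log t+(1-\beta)\frac{t^{1-q}-1}{q-1},\qquad q>1,\ \beta\in[0,1].$$
Its derivative is $\psi_\beta'(t)=t(1-\omega(t))$, where
$$\omega(t)=\beta t^{-2}+(1-\beta)t^{-q-1}.$$
For $x>0$, $s=Mx+b>0$ and $\mu>0$, put
$$v=\sqrt{xs/\mu},\qquad \Phi_\beta=\sum_i\psi_\beta(v_i),\qquad \delta=\tfrac12\|\psi'_\beta(v)\|.$$
The search direction is the unique solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-xs\,(e-\omega(v)).\tag{1}$$
For $\beta=1$ it is the classical Newton direction. A *kernel step* is a move to $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)>0$, with any $\alpha>0$, $\mu>0$, $q>1$ and $\beta\in[0,1]$.

```
Input: M, b, a starting point x, an accuracy ε
μ := 1
while nμ ≥ ε do                     (outer iteration)
    μ := (1 − θ)μ
    while Φ_β > τ do                (inner iteration)
        solve (1), choose α, and take the step
```
Fig. 1. The primal-dual algorithm.

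In this algorithm we take $n\ge8$ and
$$q=\tfrac12\log n,\qquad\theta=5/6,\qquad\tau=n/5.\tag{2}$$
An *instance* consists of rational data $(M,b,x^0,\epsilon)$ such that $x^0>0$, $Mx^0+b>0$, and initially $\Phi_\beta\le\tau$ for all $\beta\in[0,1]$.

For $\beta<1$, the default step size of [2] is
$$\tilde\alpha=\Big(1+[1+(1-\beta)(q-1)]\big(\tfrac{4\delta+1}{1-\beta}\big)^{\frac{q+1}{q}}\Big)^{-1}\le\frac1{1+4\delta}.$$

**Lemma 2.1** ([2, Lemmas 4.2, 4.5, 5.3, 5.5 and 6.1]).

(i) *$\psi_\beta(t)\ge\frac12(t-1)^2$ for $t>0$.*

(ii) *If $\beta<1$ and $0<\alpha\le\tilde\alpha$, the new point is positive and $\Phi_\beta$ decreases by at least $\alpha\delta^2$.*

(iii) *Assume (2) and $\beta=0$. If every step decreases $\Phi_0$ by at least $\frac12\tilde\alpha\delta^2$, then every outer iteration has $O(\sqrt n\log n)$ inner iterations.*

The factor $\frac12$ in (iii) does not appear in [2] and only doubles the bound there.

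We use the following **backtracking rule**: take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$(x^+,s^+)>0\qquad\text{and}\qquad\Phi_\beta^+\le\Phi_\beta-\tfrac12\tilde\alpha\delta^2.\tag{3}$$
Such an $\alpha$ exists by (ii). For $\beta\in[0,1)$, let $N(\beta)$ be the total number of inner iterations under this rule.

By (i), $\Phi_\beta\le\tau$ implies $\|v-e\|^2\le2n/5$, and hence
$$0.36\sqrt n\le\|v\|\le1.64\sqrt n.\tag{4}$$
In particular, the algorithm stops at a point with $x^Ts=\mu\|v\|^2<3\epsilon$.

## 3. The New Test Problems and Their Properties

Our problems have three kinds of coordinates: gates, guards and a clock.

A **gate** is a pair $(x_i,s_i)$ with $s_i=x_i-y_i$. The gates form layers $0,1,2$, and $y_i$ is a linear function of the $x$-variables in lower layers. Layer $0$ has two gates with $y=0$, whose $x$-variables we call $r$ and $u$. We measure everything relative to $r$:
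$$U=u/r,\qquad X_i=x_i/r,\qquad S_i=s_i/r,\qquad Y_i=X_i-S_i,\qquad W_i=X_iS_i.$$

A **fence** is a function $\ell=L/r$, where $L$ is an affine function of the gate variables. Fix an integer $K\ge2$, and put $\gamma=1-1/K$ and $d=101$. To each fence we attach $K$ **guards**. These are pairs with $s_{(j)}=x_{(j)}-y_{(j)}$ which, in the same normalization, satisfy
$$Y_{(1)}=-3dK\ell,\qquad Y_{(j)}=\gamma X_{(j-1)}-d\quad(2\le j\le K).$$

Each gate of layer $l$ is repeated $n_l$ times. Wherever its variable occurs in some $y_i$, in some $L$ or in a guard equation, it is replaced by the mean of its copies. Guards are not repeated.

The remaining coordinates form the **clock**. They have $s=1$, and their rows and columns in $M$ are zero.

The matrix $M$ is triangular. Copies start with equal values, as do the clock coordinates. They remain equal because (1) has a unique solution.

**Lemma 3.1.** *Let $A\ge1$ bound the number of gates, the number of fences, and the absolute values of the coefficients of the variables in all $y_i$ and $L$. Put $Q=10^3A^2$. If $n_0\ge Q^2n_1$, $n_1\ge Q^2n_2$ and $n_2\ge Q^2K^2$, then $M$ is positive semidefinite.*

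*Proof.* Let $\zeta\in\mathbb R^n$. Let $R_i$ be the norm of its part on the copies of gate $i$, and put $R^2=\sum R_i^2$. If gate $i$ lies in layer $l$, the mean of this part is at most $R_i/\sqrt{n_l}$ in absolute value. So the gate rows contribute to $\zeta^TM\zeta$ at least
$$R^2-\frac AQ\Big(\sum R_i\Big)^2\ge(1-10^{-3})R^2.$$
Fix a fence. Let $\bar r$ and $\bar L$ be the values of $r$ and of the linear part of $L$ at the means. Then $|\bar r|$ and $|\bar L|$ are at most $A^{3/2}R/(QK)$. By $2\zeta_{(j)}\zeta_{(j-1)}\le\zeta_{(j)}^2+\zeta_{(j-1)}^2$, the guard rows of this fence contribute at least
$$\tfrac12\zeta_{(1)}^2+3dK\bar L\zeta_{(1)}+\sum_{j\ge2}\Big(\frac{\zeta_{(j)}^2}{K}+d\bar r\zeta_{(j)}\Big)\ge-\tfrac92d^2K^2\bar L^2-\tfrac14d^2K^2\bar r^2\ge-\frac{5d^2A^3R^2}{Q^2}.$$
The sum over all fences is at least $-0.06R^2$. □

For a step of size $\alpha$, put $v_r=r/\sqrt\mu$ and
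$$E=\frac{\alpha\omega(v_r)}{2-\alpha+\alpha\omega(v_r)}.$$

**Lemma 3.2.** *Consider a step along (1) with $r^+>0$. For each gate or guard there are numbers $\xi,\rho$ such that*
$$X^+=X(1+\xi+\rho),\qquad S^+=S(1+\xi-\rho),\qquad W^+=W\big((1+\xi)^2-\rho^2\big).$$
*If $W\ge1$, then*
$$-E\le\xi\le-(1-1/W)E,\qquad\Big|\rho-\frac{DY}{X+S}\Big|\le E.\tag{5}$$
*If moreover $X^+,S^+>0$, then $|\rho|<1$, $X^+<2X$ and $W^+\le W$. Finally, $U\ge1.99$ implies $-DU\ge E$.*

*Proof.* The first two identities define $\xi$ and $\rho$, and the third follows. By (1),
$$x^+/x+s^+/s=2-\alpha+\alpha\omega(v).$$
For the gate $r$ the left side is $2r^+/r$. Hence $E>0$ and
$$\xi=-E\big(1-\omega(v)/\omega(v_r)\big).\tag{6}$$
Since $v^2=Wv_r^2$ and $t^2\omega(t)$ is nonincreasing, $W\ge1$ gives $0<\omega(v)\le\omega(v_r)/W$. This proves the bounds on $\xi$. The bound on $\rho$ follows from $DY=\xi Y+\rho(X+S)$ and $|Y|<X+S$.

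Positivity means $|\rho|<1+\xi\le1$, which gives the next three assertions. For the gate $u$ we have $\rho=0$ and $W=U^2$, so $-DU\ge(U-1/U)E\ge E$. □

One consequence will be used twice. If $X_{(j-1)}\le0.1$ and $W_{(j-1)},W_{(j)}\ge1$, then $X_{(j)}+S_{(j)}\ge2$, and (5) gives
$$|\rho_{(j)}|\le E+\tfrac1{20}\big(E+|\rho_{(j-1)}|\big).\tag{7}$$

**Lemma 3.3.** *Suppose that $300(U-2)+2$ is one of the fences. Suppose that initially $U=2$, every fence is at least $1$, and every guard has $9\le W\le10$. Then after any $k\le K$ kernel steps, every fence satisfies $\ell>-1$.*

*Proof.* We prove by induction on $k$ both the assertion and the following statement: after $k$ steps, every guard with $j>k$ has $1\le W_{(j)}\le10$ and $X_{(j)}\le0.1$.

For $k=0$ we obtain $S_{(j)}>-Y_{(j)}\ge100$ and $X_{(j)}\le0.1$ successively for $j=1,\dots,K$.

Consider step $k\ge1$. By Lemma 3.2, $X^+_{(j)}<0.2$ and $|\rho_{(j)}|<1$ for all $j\ge k$. Positivity gives $X^+_{(j)}>Y^+_{(j)}$ for every $j$. If $\ell^+\le-1$, then, since $\gamma^{K-1}>1/3$,
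$$X^+_{(k)}>3dK\gamma^{k-1}-(k-1)d\ge d,$$
which is a contradiction. So all fences exceed $-1$ after step $k$. In particular $U>1.99$ up to this time, and the sum of $E$ over the first $k$ steps is less than $0.01$.

Let $j>k$. Then $W^+_{(j)}\le10$ and $S^+_{(j)}>d-0.2$, so $X^+_{(j)}\le0.1$. Iterating (7) from guard $k$ gives $|\rho_{(j)}|\le2E+20^{k-j}$. Hence
$$\sqrt{W^+_{(j)}/W_{(j)}}\ge1+\xi_{(j)}-|\rho_{(j)}|\ge1-3E-20^{k-j}.$$
The same estimate held at each earlier step $i$, with $20^{i-j}$. The product of these factors is at least $1-0.03-1/19>0.9$. Thus $W^+_{(j)}\ge7$. □

## 4. Encoding of a Formula

Fix $0<\eta<1/4$. Let $\mathcal F$ be a formula in conjunctive normal form with $m$ variables and at most $m$ clauses, each with at most three literals. Satisfiability of such formulas is NP-complete [8]. By adding unused variables, we may assume that $m$ is as large as needed. From now on, asymptotic notation refers to $m\to\infty$ and is uniform in everything except $\eta$.

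**Dimensions.** Let $a$ be the least integer with $\exp(\frac{16}52^a)\ge2m^{1000/\eta}$. Let $n$ be an integer within a factor $2$ of $\exp(\frac{16}52^a)$. Then $n\ge m^{1000/\eta}$, and $n$ is polynomially bounded in $m$. Put
$$G=m^{21},\qquad J=m^{65},\qquad A=m^{50},\qquad Q=10^3A^2,$$
$$n_0=\lfloor n/m^{76}\rfloor,\qquad n_1=\lfloor n_0/Q^2\rfloor,\qquad n_2=\lfloor n_1/Q^2\rfloor,\qquad K=\lfloor\sqrt{n_2}/Q\rfloor.$$
Since $K\asymp\sqrt n\,m^{-338}$, we have
$$5J\le n^\eta,\qquad K\ge n^{1/2-\eta}.\tag{8}$$
Let $\epsilon=2n6^{-J}$, so that the algorithm makes exactly $J$ outer iterations. Let $B$ be a power of $2$ with $10^3\epsilon\le n_0B^2\le10^4\epsilon$.

**Gates.** Put $T=G(2-U)$. Layer $1$ consists of the *memory gates*
$$Y_j=T-jm\qquad(1\le j\le2m).$$
Layer $2$ consists of the *literal gates*, marked with a star:
$$Y_i^*=G(S_{2i}-S_{2i-1})=G(X_{2i}-X_{2i-1}+m)\qquad(1\le i\le m).$$
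The *value* of the $i$-th Boolean variable is $X_i^*$, and the value of its negation is $S_i^*$.

**Fences.** With $H=\lceil24\log_2m\rceil$, the fences are:

- (F1) $300(U-2)+2$;
- (F2) $2^H-1-X_i^*-S_i^*$, for each $i$;
- (F3) $2^{-k}X_i^*+2^kS_i^*-4$, for each $i$ and each integer $|k|\le H$;
- (F4) $2+(\text{sum of the values of its literals})-B/r$, for each clause.

All coefficients are at most $A$, so $M$ is positive semidefinite by Lemma 3.1. Only $O(n/m^{76})$ coordinates lie outside the clock.

**Starting point.** There are two versions:
$$\text{I: }\ \beta_0=2^{-\lceil a/2\rceil},\quad w_0=\tfrac43-\tfrac74\beta_0;\qquad\qquad\text{II: }\ \beta_0=w_0=1.$$
In both, $\beta_0\ge1/m$. The clock starts at $x=w_0$. Let $r^0$ be the power of $2$ with $\beta_0m^{75}\le(r^0)^2<4\beta_0m^{75}$, and let $u^0=2r^0$.

For the other gates and the guards, taken in order, let $X$ be the positive root of $X(X-Y)=9$, rounded up to a multiple of $n^{-3}$. All the numbers $|Y|$ are at most $n$, so
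$$9\le W\le9+m^{-10}.$$
We have $|Y_i^*|=O(m^{22})$ and $B/r^0=o(1)$. Hence every fence starts at a value of at least $1$, and Lemma 3.3 applies.

All $v_i$ are initially at least $1$, and $\psi_\beta(t)\le(t^2-1)/2$ for $t\ge1$. So the clock contributes at most $n/6$ to $\Phi_\beta$, and the other coordinates contribute $O(n/m)$. We have therefore constructed an instance, in time polynomial in $m$.

## 5. Analysis of the Algorithm

### 5.1. Unsatisfiable formulas

**Lemma 5.1.** *If $\mathcal F$ is unsatisfiable, then in either version $x^Ts>3\epsilon$ after any sequence of at most $K$ kernel steps.*

*Proof.* By Lemma 3.3, all fences exceed $-1$ throughout. We claim that $W_i^*\ge1$ throughout.

Suppose that $W_i^*<1$ and, by symmetry, $X_i^*\ge S_i^*$. If $X_i^*<1$, then (F3) with $k=0$ is below $-2$. Otherwise (F2) gives an integer $0\le k<H$ with $2^k\le X_i^*<2^{k+1}$. Then (F3) is below $2+W_i^*-4<-1$. This proves the claim.

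By Lemma 3.2, $W_i^*$ never increases, so $W_i^*\le10$. At the last point, call variable $i$ true if $X_i^*\ge S_i^*$. Every false literal then has value at most $\sqrt{10}$. Some clause has only false literals, and its fence (F4) gives $B/r<3+3\sqrt{10}<13$. Therefore
$$x^Ts\ge n_0r^2>n_0B^2/169>3\epsilon.\qquad\square$$

### 5.2. Writing an assignment with the step sizes

Define two lists of step sizes in each version:
$$\text{I: }\ P_0=(\tfrac12,\tfrac12,\tfrac12,2^{-a}),\quad P_1=(\tfrac12,\tfrac12,\tfrac12,2^{-a},\tfrac14);\qquad\quad\text{II: }\ P_0=(1),\quad P_1=(\tfrac12,1).$$
A binary word $\sigma$ and a value of $\beta$ define a *scheduled run*. For each letter $\sigma_k$ in turn, we divide $\mu$ by $6$ and take steps along (1) with the sizes in $P_{\sigma_k}$.

Let $\hat r=r^0\prod(1-\alpha/2)$, where the product is over the steps taken so far, and put
$$\chi=G\beta_0\mu/\hat r^2.$$
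This number depends on the word but not on $\beta$. Initially $\chi\asymp m^{-54}$. The letter $i\in\{0,1\}$ multiplies $\chi$ by $\lambda_i=\frac16\prod_{\alpha\in P_i}(1-\alpha/2)^{-2}$, so that
$$\text{I: }\ 0.93<\lambda_0<0.94,\quad1.22<\lambda_1<1.23;\qquad\quad\text{II: }\ \lambda_0=\tfrac23,\quad\lambda_1=\tfrac{32}{27}.\tag{9}$$
We shall see that $\chi$ is essentially the speed of $T$. Memory gate $j$ records whether $T$ passed the point $jm$ quickly or slowly.

**Lemma 5.2.** *Let $\mathcal F$ be satisfiable and $\beta^*\in[\beta_0,2\beta_0]$. Consider a word of $O(\log m)$ letters, after each of which $m^{-54.5}\le\chi\le m^{-53}$. It can be extended to a word of length $J$ with the following property. For every $\beta\in[\beta_0,2\beta_0]$ with $\beta\le1$ and $|\beta-\beta^*|\le\beta_0m^{-2}$, the gates and guards stay positive during the scheduled run, and they contribute $o(n)$ to $\Phi_\beta$ and to $\delta^2$.*

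*Proof.* Fix a satisfying assignment. Let $\Lambda$ contain $2i-1$ if variable $i$ is true, and $2i$ if it is false. To a step of size $\alpha$ assign the number
$$\hat h=\frac32\cdot\frac{\beta^*}{\beta_0}\cdot\frac{\alpha}{2-\alpha}\,\chi,$$
with $\chi$ taken just before the step. Let $\hat T$ be the running sum of the $\hat h$. Within one letter, $\chi$ changes by a bounded factor and $\sum\hat h\asymp\chi$.

*The word.* After the given prefix, append $0$ if $\chi>m^{-54}$ and $1$ otherwise. For each $j\in\Lambda$, interrupt this procedure after the first letter at whose end $\hat T\ge jm$, and insert *pulse $j$*: append $1$'s until $\chi\ge m^{-4}$, then $0$'s until $\chi\le m^{-54}$. Stop at length $J$.

By (9), a pulse has $O(\log m)$ letters. Outside the pulses and the first $O(\log m)$ letters, $\chi\asymp m^{-54}$. Summing geometric series, we obtain
$$\sum_{\text{one pulse}}\hat h=O(m^{-4}),\qquad\sum_{\text{one pulse}}\hat h^2\asymp m^{-8},\qquad\sum_{\text{outside pulses}}\hat h^2=O(m^{-43}).\tag{10}$$
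All pulses occur within the first $O(m^{56})$ letters, and at the end $\hat T\asymp m^{11}$. Throughout, $m^{-54.5}\lesssim\chi\lesssim m^{-4}$.

Since $M$ is triangular, we can analyze the coordinates in order.

*Step 1: layer $0$.* By (1),
$$r^+=r\,(1-\alpha/2)\Big(1+\frac{\alpha\,\omega(v_r)}{2-\alpha}\Big),$$
and the same formula holds for $u$, with $v_u=u/\sqrt\mu$. Hence $r\ge\hat r$ and $u\ge2\hat r$, and both $v_r^2$ and $v_u^2$ are at least $G\beta_0/\chi\gtrsim m^{24}$. As $q\ge3$, we have $\omega(v)=\beta v^{-2}(1+O(m^{-10}))$ at both points.

The last factor in the formula is therefore $1+O(\hat h/G)$, and $\sum\hat h/G=O(m^{-10})$. So
$$r=\hat r(1+O(m^{-10})),\qquad U=2-O(m^{-10}),\qquad\sum E=O(m^{-10}).$$
Let $h=DT$. By (6) and Lemma 3.2,
$$h=GUE\Big(1-\frac{\omega(v_u)}{\omega(v_r)}\Big)=\hat h\,(1+O(m^{-2})),\qquad E\le h/G.$$
Thus (10) also holds for $h$. Moreover, $T=jm+O(1)$ during pulse $j$, and $0\le T=O(m^{11})$ throughout.

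For the remaining gates and the guards we use the following observation. Suppose that one of them satisfies $|\rho|\le\varrho$ at each step that starts with $X,S>0$ and $8\le W\le10$, where the bounds $\varrho$ have $\sum\varrho^2=o(1)$. By Lemma 3.2 and induction on the steps, it stays positive with $8\le W\le10$, and
$$9-W=(9+o(1))\sum\rho^2+O(m^{-10}),\tag{11}$$
the sum being over the steps taken so far.

*Step 2: memory gates.* Here $DY_j=h$ and $X_j+S_j=\sqrt{Y_j^2+4W_j}=O(m^{11})$. By (5) and $E\le h/G$,
$$\rho_j=(1+o(1))\frac{h}{\sqrt{Y_j^2+4W_j}},\qquad|DS_j|\le2h.$$
So the observation applies. Pulse $j$, if present, contributes an amount of order $m^{-8}$ to $\sum\rho_j^2$. A pulse $j'\ne j$ contributes $O(m^{-10}/(j-j')^2)$, and the other steps contribute $O(m^{-43})$.

By (11), $W_j=9+O(m^{-8})$ throughout. After the last pulse,
$$9-W_j\asymp m^{-8}\quad(j\in\Lambda),\qquad|9-W_j|=O(m^{-10})\quad(j\notin\Lambda).\tag{12}$$

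*Step 3: literal gates.* We have $S_j=f(Y_j,W_j)$, where $f(Y,W)=\frac12(\sqrt{Y^2+4W}-Y)$ and
$$\partial_Yf=-\frac S{X+S},\qquad\partial_Wf=\frac1{X+S}.$$
Since $Y_{2i}=Y_{2i-1}-m$, this gives $|Y_i^*|=O(m^{22})$ throughout.

During a pulse, $|Y_j|=O(m^2)$, so $-\partial_Yf\ge W/(X+S)^2\gtrsim m^{-4}$. Hence $S_{2i}-S_{2i-1}\gtrsim m^{-3}$, and $X_i^*+S_i^*\gtrsim Gm^{-3}$. As $|DY_i^*|\le4Gh$, (5) gives $|\rho_i^*|=O(m^3h)$ during pulses and $|\rho_i^*|=O(Gh)$ otherwise. By (10), the sum of the squares of these bounds is
$$O(m^6\cdot m\cdot m^{-8}+m^{42}\cdot m^{-43})=O(1/m).$$
So the observation applies again.

When $T\ge m^{10}$, we have $\partial_Wf=(1+o(1))/T$ and $\partial_Yf=O(T^{-2})$. Therefore
$$Y_i^*=\frac GT\Big((1+o(1))(W_{2i}-W_{2i-1})+O(m^{-9})\Big).$$
By (12), $Y_i^*\gtrsim m^2$ if variable $i$ is true, and $-Y_i^*\gtrsim m^2$ if it is false. Thus every true literal has value $\gtrsim m^2$ from then on.

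*Step 4: fences.* We show that each fence satisfies
$$\ell\ge1\ \text{ throughout},\qquad\sum(D\ell/\ell)^2=o(1).\tag{13}$$
The fence (F1) is monotone and equals $2-O(m^{-10})$. For (F2) we have $\ell\ge X_i^*+S_i^*$, and for (F3) we have $\ell\ge2\sqrt8-4>1$. In these two cases $|D\ell|/\ell=O(|\rho_i^*|+E)$, which gives (13).

For (F4), note that $r$ decreases because $v_r>1$. During letter $k$,
$$(B/r)^2\asymp6^{k-J}m^{76}\chi/(G\beta_0).$$
At the end this gives $B/r\asymp\sqrt{m/\beta_0}=O(m)$. When $T$ first reaches $m^{10}$, only $O(m^{64})$ letters have been used, so $B/r=o(1)$ up to that time. Afterwards $\ell\gtrsim m^2$ by Step 3.

Hence $\ell\ge1$, the sum of the literal values is at most $2\ell$, and $\sum|D(B/r)|/\ell=o(1)$. Each literal value changes by a relative amount of at most $|\rho_i^*|+E$. This proves (13).

*Step 5: guards.* We show by induction on $j$ that, throughout the run, guard $j$ is positive and
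$$|\rho_{(j)}|\le|D\ell|/\ell+2E,\qquad8\le W_{(j)}\le10,\qquad X_{(j)}\le0.1.$$
For $j=1$, the first bound follows from (5) and $X_{(1)}+S_{(1)}\ge3dK\ell$. For $j>1$, it follows from (7). The observation and (13) then give positivity and the second bound, uniformly in $j$. The third follows from $S_{(j)}>-Y_{(j)}\ge100$.

Finally, every gate and guard has $1\le v^2=Wv_r^2=O(m^{75.5})$, and there are $O(n/m^{76})$ such coordinates. For $t\ge1$ we have $0\le\psi_\beta(t)\le t^2$ and $0\le\psi_\beta'(t)\le t$. So their contributions to $\Phi_\beta$ and $\delta^2$ are $O(n/\sqrt m)$. □

### 5.3. Controlling the step sizes with β

In this subsection we use version I and $\beta\in[\beta_0,2\beta_0]$. Put $p=(q-1)/2$. Then
$$p=\tfrac45\,2^a+O(1),\qquad\beta\asymp p^{-1/2}=o(1).$$
Let $w=xs/\mu$ be the scaled product of a clock coordinate. An update of $\mu$ multiplies $w$ by $6$. By (1), a step gives
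$$w^+=(1-\alpha)w+\alpha\beta+\alpha(1-\beta)w^{-p},\tag{14}$$
which is positive for $\alpha\le1$. Each clock coordinate contributes to $\Phi_\beta$ the amount
$$\phi(w)=\frac{w-1}2-\frac\beta2\log w+(1-\beta)\frac{w^{-p}-1}{2p}.$$

In a scheduled run, let $w_k$ be the value of $w$ after the third step of letter $k$, and put
$$z_k=2^{-a}w_k^{-p}.$$
This is a continuous function of $\beta$ which depends only on the first $k-1$ letters. Let
$$Z_0=[0.33,0.34],\qquad Z_1=[0.77,0.78].$$
We say that $\beta$ *follows* a word $\sigma$ if $z_k\in Z_{\sigma_k}$ for each of its letters.

**Lemma 5.3.** *There are nondegenerate closed intervals $I_\sigma$, indexed by the finite binary words, with the following properties: $I_\emptyset=[\beta_0,2\beta_0]$; the intervals $I_{\sigma0}$ and $I_{\sigma1}$ are disjoint and contained in $I_\sigma$; and every $\beta\in I_\sigma$ follows $\sigma$.*

*Proof.* If $z_k\in Z_0\cup Z_1$, then $w_k=1+O(\log p/p)$. By (14), the next step, of size $2^{-a}$, leads to $w=1+z_k+o(1)$. If $\sigma_k=1$, one more step leads to $\frac34(1+z_k)+o(1)$. So when $z_k\in Z_{\sigma_k}$, letter $k$ ends with $w\in[1.32,1.35]$.

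The next update and three half steps multiply this value by $\frac34+o(1)$. Thus
$$w_{k+1}=\begin{cases}\frac34(1+z_k)+o(1),&\sigma_k=0,\\[2pt]\frac9{16}(1+z_k)+o(1),&\sigma_k=1.\end{cases}$$
In both cases, $w_{k+1}<0.999$ if $z_k$ is the left end of $Z_{\sigma_k}$, and $w_{k+1}>1.001$ if it is the right end. Consequently, if $z_k$ maps an interval of values of $\beta$ onto $Z_{\sigma_k}$, then the image of this interval under $z_{k+1}$ contains $Z_0\cup Z_1$.

For the first letter, (14) gives
$$w_1=1+\tfrac78\big(\beta-\tfrac32\beta_0\big)+O(1.9^{-p}).$$
Since $\log p/p=o(\beta_0)$, the image of $I_\emptyset$ under $z_1$ also contains $Z_0\cup Z_1$.

If the image of a closed interval under a continuous function contains a closed interval $Z$, then some closed subinterval is mapped exactly onto $Z$. For a word $\sigma$ of length $k$ and $i\in\{0,1\}$, we can therefore choose $I_{\sigma i}\subset I_\sigma$ recursively so that $z_{k+1}$ maps it onto $Z_i$. The two intervals are disjoint because $Z_0$ and $Z_1$ are. □

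**Lemma 5.4.** *Let $\beta$ follow a word of length $J$. Suppose that during the scheduled run the gates and guards stay positive and contribute $o(n)$ to $\Phi_\beta$ and $\delta^2$. Then the algorithm with the backtracking rule performs exactly this run.*

*Proof.* Along the scheduled run, $\Phi_\beta/n=\phi(w)+o(1)$. At any positive trial point, $\Phi_\beta/n\ge(1-o(1))\phi(w^+)$, because $\psi_\beta\ge0$. Also $\delta=O(p\sqrt n)$ along the run, so the decrease required in (3) is at most $\delta/8=o(n)$.

The function $\phi$ is increasing on $[1,\infty)$ and equals $(w-1)/2+o(1)$ on $[1,9]$. It tends to infinity with $m$, uniformly on $(0,0.9]$. Writing $z=z_k$, we have $\phi(w_k)=\frac58z+o(1)$.

Since $w_k=1+o(1)$, letter $k$ starts, after its update, at $w=8+o(1)$. Formula (14) gives the following table, in which terms $o(1)$ are omitted. The last row occurs only if $\sigma_k=1$.

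| Current $w$ | Current $\phi$ | Larger trial steps | Scheduled $\alpha$ | New $\phi$ |
|---|---|---|---|---|
| $8$ | $3.5$ | $w^+\le0.9$ | $1/2$ | $1.5$ |
| $4$ | $1.5$ | $w^+\le0.9$ | $1/2$ | $0.5$ |
| $2$ | $0.5$ | $w^+\le0.9$ | $1/2$ | $\frac58z\le0.4875$ |
| $w_k$ | $\frac58z\ge0.206$ | $w^+\ge1+2z$, so $\phi(w^+)\ge z$ | $2^{-a}$ | $z/2$ |
| $1+z$ | $z/2\ge0.385$ | $w^+\le0.9$ | $1/4$ | at most $0.1675$ |

In each row the current $\phi$ exceeds $\tau/n=0.2$ by a fixed margin, so the inner loop continues. Every larger trial step either leaves the positive orthant or increases $\Phi_\beta$, and is rejected. The scheduled step decreases $\phi$ by a fixed margin, and is accepted.

If $\sigma_k=0$, then $\phi\le0.17+o(1)$ after the fourth step, and the inner loop ends. If $\sigma_k=1$, it ends after the fifth. □

## 6. Iteration Complexity

### 6.1. Hardness of choosing the parameters

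**Theorem 6.1.** *Fix $0<\eta<1/4$, and consider the algorithm with the parameters (2) and the backtracking rule (3). Given a 3-CNF formula $\mathcal F$, one can construct in polynomial time an instance with a triangular positive semidefinite matrix of order $n$ such that the following hold.*

(a) *If $\mathcal F$ is satisfiable, then $N(\beta)\le n^\eta$ for all $\beta$ in some nondegenerate subinterval of $(0,1)$.*

(b) *If $\mathcal F$ is unsatisfiable, then every sequence of kernel steps from $x^0$ to a point with $x^Ts\le3\epsilon$ has more than $n^{1/2-\eta}$ steps. In particular, $N(\beta)>n^{1/2-\eta}$ for every $\beta\in[0,1)$.*

*Consequently, for every $\eta'>0$ it is NP-hard to approximate $\min_\beta N(\beta)$ within a factor $n^{1/2-\eta'}$.*

*Proof.* Use version I. Part (b) follows from Lemma 5.1, (4) and (8).

For (a), build a prefix of length $\lceil2\log_2m\rceil$ by always passing to the shorter of the two subintervals in Lemma 5.3. Its interval $I$ has length at most $\beta_0m^{-2}$. By (9), along this prefix,
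$$m^{-54.21}\lesssim\chi\lesssim m^{-53.4}.$$
Choose $\beta^*\in I$, and extend the prefix to a word $\sigma$ of length $J$ by Lemma 5.2.

Every $\beta\in I_\sigma\subset I$ follows $\sigma$ and lies within $\beta_0m^{-2}$ of $\beta^*$. By Lemmas 5.2 and 5.4, the algorithm performs the scheduled run. Hence $N(\beta)\le5J\le n^\eta$.

The two cases differ by a factor larger than $n^{1/2-2\eta}$, and $\eta$ is arbitrary. □

The theorem also bears on finding $\beta$ itself. A procedure that returns a value with $N(\beta)\le n^{1/2-2\eta}\min N$, followed by at most $\sqrt n$ inner iterations of the algorithm, decides whether $\mathcal F$ is satisfiable.

**Theorem 6.2.** *Fix $0<\eta<1/4$. Consider the algorithm with the logarithmic kernel $\beta=1$, with $\theta=5/6$ and $\tau=n/5$, and with freely chosen step sizes. Given a 3-CNF formula $\mathcal F$, one can construct in polynomial time an instance with a triangular positive semidefinite matrix of order $n$ such that the following hold.*

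(a) *If $\mathcal F$ is satisfiable, some sequence of step sizes from $\{\frac12,1\}$ makes the algorithm stop after at most $n^\eta$ inner iterations.*

(b) *If $\mathcal F$ is unsatisfiable, every choice of positive step sizes that keeps the iterates positive needs more than $n^{1/2-\eta}$ inner iterations.*

*Proof.* Use version II. Part (b) follows as before.

For (a), apply Lemma 5.2 with the empty prefix and $\beta=\beta^*=1$. By (14), after each update the clock moves as $6\to1$ under $P_0$, and as $6\to\frac72\to1$ under $P_1$. We have $\phi(6)>\phi(\frac72)>0.6$ and $\phi(1)=0$, while $\Phi_1/n=\phi(w)+o(1)$. So each inner loop ends exactly when its list of step sizes ends. The run has at most $2J\le n^\eta$ inner iterations. □

### 6.2. A matching upper bound

**Proposition 6.3.** *With the parameters (2) and the backtracking rule (3), every instance satisfies*
$$N(0)=O\Big(\sqrt n\log n\,\big(1+\min_\beta N(\beta)\big)\Big).$$

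*Proof.* The number $J$ of outer iterations does not depend on $\beta$. Inequality (4) holds at the start and after each outer iteration. Two consecutive outer iterations without a step would multiply $\|v\|$ by $6$, which contradicts (4). Hence $J\le2N(\beta)+1$ for every $\beta$. By Lemma 2.1(iii), $N(0)=O(J\sqrt n\log n)$. □

Since $J$ is computed directly from $n$ and $\epsilon$, the proof also gives a polynomial-time estimate of $1+\min_\beta N(\beta)$ within a factor $O(\sqrt n\log n)$. So the exponent $\frac12$ in Theorem 6.1 cannot be increased unless P = NP.

## 7. Conclusion

For the large-update algorithm with the parameters (2) and the backtracking rule (3), the smallest iteration count over $\beta$ can be approximated within $O(\sqrt n\log n)$, but not within $n^{1/2-\eta}$ unless P = NP. This holds already for triangular monotone problems. The same hardness holds for the best step sizes along the classical Newton direction.

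These are worst-case statements in exact arithmetic, and the instances are far too large for numerical experiments. The lower bound for unsatisfiable formulas holds for all step sizes and all updates of $\mu$. The fast runs in Theorem 6.1 are established only for the stated rule and parameters. Whether the choice of $\beta$ remains hard under exact line search is open.
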